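# On the worst-case number of reweightings in CEL0 image super-resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iteratively reweighted algorithms for the CEL0 model of single-molecule localization microscopy generate sequences of finite length that eventually converge linearly. We show that, in the worst case, their elementary $O(\varepsilon^{-2})$ complexity bound is nevertheless sharp up to logarithms. For every super-resolution factor and every small $\varepsilon$, we construct a nonnegative point spread function arbitrarily close to a prescribed one, a noiseless frame of $O(\log^3(1/\varepsilon))$ well separated molecules, and an initial point. On this instance the linesearch algorithm IR-VMILA needs $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ reweightings to reach an $\varepsilon$-stationary point. This holds for all steplengths and scaling matrices within fixed bounds, for inexact proximal steps, and for inner loops of any length. For an exactly Gaussian point spread function, we construct a frame of $6m+2$ molecules and an initial point from which one pixel switches between dark and bright $2^m$ times. The second result assumes diagonal scalings, exact proximal steps and coordinatewise stable steplengths.

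Keywords: iteratively reweighted algorithms, complexity lower bounds, CEL0 penalty, microscopy

## 1. Introduction

In single-molecule localization microscopy, a sparse image $x$ on a fine grid must be recovered from a blurred and downsampled frame $y$. A well established approach [2, 3] is to solve

$$\min_{x\ge0}\ f(x)\equiv\frac12\|Ax-y\|^2+\sum_j\Big[\eta-\frac12\big(\sqrt{2\eta}-\|A_j\|x_j\big)_+^2\Big],\tag{1}$$

where $A$ is the acquisition operator, $A_j$ is its $j$th column and $\eta>0$. The sum is the continuous exact $\ell_0$ (CEL0) penalty. Iteratively reweighted methods [4, 5] replace it with its tangent at the current iterate and then decrease the resulting convex majorant.

Bonettini, Pezzi, Prato and Rebegoldi [1] introduced a flexible method of this type, IR-VMILA, with (1) as its main application. Its steplengths and scaling matrices may be chosen freely in compact sets, which leaves room for acceleration. They prove that the iterates have finite length [1, theorem 1] and derive rates from the Kurdyka–Łojasiewicz exponent [1, theorem 2]. Since (1) is piecewise quadratic on polyhedra, this exponent is $1/2$ [6] and the asymptotic rate is linear.

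The constants in these theorems depend on the instance in an unspecified way. The uniform consequence of the analysis is much weaker: an $\varepsilon$-stationary point is reached in $O(\varepsilon^{-2})$ outer iterations, as for an arbitrary smooth function. One might expect to do better on (1), at least for a few isolated molecules and a good rule for the parameters. Indeed, descending a straight slope of size $\varepsilon$ across a bounded region takes only $O(1/\varepsilon)$ iterations.

### 1.1. Contribution

We prove two lower bounds.

* **The exponent 2 is optimal** (theorem 1). Arbitrarily close to any point spread function (PSF) there is a nonnegative PSF, depending on $\varepsilon$, for which a noiseless frame of $O(\log^3(1/\varepsilon))$ molecules forces $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ reweightings. The number of pixels is polylogarithmic and the pixel values stay bounded. No rule for choosing the parameters within fixed bounds avoids this, even one that knows the instance. Solving every convex subproblem exactly does not avoid it either.
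* **The length can be exponential for the Gaussian PSF itself** (theorem 2). For every Gaussian width and super-resolution factor, $6m+2$ molecules can force a trajectory of length at least $2^{m-1}$. Here we assume diagonal scalings, exact proximal steps and a stability bound on the steplengths, which the unscaled Barzilai–Borwein values satisfy.

In both results the initial point is part of the instance, and the molecule intensities are finely tuned near the detection threshold. Both rest on the fact that CEL0 cancels the diagonal of $A^TA$ exactly. Below the threshold, $f$ is affine in each pixel, so even very weak interactions between molecules govern the dynamics.

### 1.2. Related work

The exponent 2 is known to be sharp on general smooth functions, both for steepest descent [7] and in the oracle model [8]. It is also sharp for the difference-of-convex algorithm, of which exact reweighting is a special case [9, 10]. Those examples are purpose-built functions, and do not concern least squares with a fixed penalty on a bounded region of polylogarithmic dimension. On the positive side, two reweightings suffice under statistical assumptions that include a signal well above the threshold [11].

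Exponentially long descent is known for the Chebyshev–Rosenbrock polynomial [12], for continuous-time Hopfield networks simulating a binary counter [13], and for discrete local search [14]. Computing a stationary point of a box-constrained quadratic program is CLS-complete [15]. To our knowledge, these results give neither the exponent 2 for (1) nor a lower bound for the microscopy operator.

We borrow several ideas. Driving a reversible machine by a small energy tilt goes back to Bennett [16]. Long paths enforced by pairwise conflicts appear in graph recolouring [17]. The doubling of switches by a fast and a slow branch in section 4 adapts a discrete gadget of Kaznatcheev and Vazquez Alferez [18]. Interactions have been programmed through planar positions in atom arrays [19].

### 1.3. Paper organization

Section 2 describes the model and the algorithm. Section 3 proves the complexity bound, section 4 treats the Gaussian PSF, and section 5 concludes. The appendix constructs the PSF used in section 3.

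## 2. Preliminaries

### 2.1. Notations and the model

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. A PSF is a function $h:\mathbb Z^2\to[0,\infty)$ with sum one. Given an integer $K\ge1$, the fine grid $\Omega$ is a square made of blocks $B_c=Kc+\{0,\dots,K-1\}^2$, and

$$(A_p)_c=\sum_{q\in B_c}h(q-p),\qquad p\in\Omega,\quad B_c\subseteq\Omega .$$

Thus $A$ is a convolution followed by binning, with $h(0)\le\|A_p\|\le1$ and $\|A\|\le K$. A frame is *noiseless* if $y=Ax^{\rm true}$ with $x^{\rm true}\ge0$. The elements of the support $\mathcal M$ of $x^{\rm true}$ are the *molecules*.

From now on we measure $x_j$ in units of $\sqrt{2\eta}/\|A_j\|$, $y$ in units of $\sqrt{2\eta}$, and $f$ in units of $2\eta$. Then the columns have unit norm, $\eta=1/2$, and

$$f(x)=\frac12\|y\|^2+\sum_j\ell_jx_j+\sum_{j<j'}G_{jj'}x_jx_{j'}+\frac12\sum_j(x_j-1)_+^2,\tag{2}$$

where $\ell_j=1-\langle A_j,y\rangle$ and $G_{jj'}=\langle A_j,A_{j'}\rangle\in[0,1]$ for $j\ne j'$. We set $G_{jj}=0$. In all our instances $h(0)$ is bounded away from zero, so this change of units alters $\|A\|$ and the bounds on the scaling matrices only by constant factors.

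If $\ell_j\ge0$ outside $\mathcal M$ and $|\ell_j|\le\bar\ell\le1$ on $\mathcal M$, then (2) gives

$$f(x)\ge\tfrac12\|y\|^2-2|\mathcal M|\bar\ell+\tfrac14\|(x-1)_+\|^2,\qquad x\ge0.\tag{3}$$

We measure stationarity by the number $\sigma(x)\ge0$ defined by

$$\sigma(x)^2=\max_{z\ge0}\big\{2\langle\nabla f(x),x-z\rangle-\|z-x\|^2\big\},$$

and call $x$ *$\varepsilon$-stationary* if $\sigma(x)\le\varepsilon$. Every subgradient at $x$ of $f$ plus the indicator of the orthant has norm at least $\sigma(x)$. Our lower bounds therefore also apply to the subgradient norm. Applying the definition to points of the segment from $x$ to $z$, we obtain

$$\langle\nabla f(x),x-z\rangle\le\sigma(x)\max\{\sigma(x),\|z-x\|\},\qquad z\ge0.\tag{4}$$

Asymptotic notation refers to an integer $m\to\infty$ and is uniform in all other indices. The positive constants $c,C$, and those implicit in $O(\cdot)$, do not depend on $m$.

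### 2.2. The algorithm

The weights at $x$ are $\omega(x)=(1-x)_+$. With $\omega^{(k)}=\omega(x^{(k)})$, the $k$th majorant is

$$Q_k(x)=\tfrac12\|Ax-y\|^2+\langle\omega^{(k)},x\rangle+\text{const},\qquad Q_k(x^{(k)})=f(x^{(k)}).$$

IR-VMILA [1, algorithm 1] has fixed parameters $\beta,\varrho\in(0,1)$, $\gamma\in[0,1]$ and $\tau\ge0$. Starting from $\tilde x^{(k,0)}=x^{(k)}$, it performs $I_k\ge1$ inner steps. At $x=\tilde x^{(k,i)}$, it selects a steplength $\alpha_{k,i}$ and a symmetric matrix $D_{k,i}$, and forms

$$\Psi_\gamma(z)=\langle\nabla Q_k(x),z-x\rangle+\frac{\gamma}{2\alpha_{k,i}}\langle z-x,D_{k,i}(z-x)\rangle .$$

It then finds $\tilde y=\tilde y^{(k,i)}\ge0$ with $\Psi_1(\tilde y)\le\frac2{2+\tau}\min_{z\ge0}\Psi_1(z)$. The next inner iterate is $x+\lambda(\tilde y-x)$, where $\lambda$ is the largest of $1,\varrho,\varrho^2,\dots$ such that

$$Q_k(x+\lambda(\tilde y-x))\le Q_k(x)+\beta\lambda\Psi_\gamma(\tilde y).$$

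Finally, $x^{(k+1)}$ is whichever of $\tilde x^{(k,I_k)}$ and $\tilde y^{(k,0)}$ has the smaller value of $f$.

**Assumption 1.** *There are positive constants $\alpha_{\min},\alpha_{\max},\mu$ such that $\alpha_{k,i}\in[\alpha_{\min},\alpha_{\max}]$ and the eigenvalues of $D_{k,i}$ lie in $[1/\mu,\mu]$.*

This is [1, assumption 2] without the bound on $I_k$. Section 3 uses only the following two properties, which are variants of the conditions in [20].

**Definition 1.** A nonnegative sequence is a *$\Lambda$-descent sequence* if, with $\Delta_k=f(x^{(k)})-f(x^{(k+1)})$,

$$\sigma(x^{(k)})^2\le\Lambda\Delta_k,\qquad\|\omega^{(k+1)}-\omega^{(k)}\|^2\le\Lambda\Delta_k\qquad\text{for all }k.\tag{5}$$

**Lemma 1.** *Under assumption 1, the linesearch parameters are at least some $\lambda_{\min}>0$, and IR-VMILA generates a $\Lambda$-descent sequence. Both constants depend only on $\beta,\varrho,\tau,\alpha_{\min},\alpha_{\max},\mu$ and an upper bound for $\|A\|$.*

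**Proof.** By [1, lemma 5], $\|\tilde y-x\|^2\le C_1|\Psi_1(\tilde y)|$ with $C_1=4\alpha_{\max}\mu(1+\tau)$. Also $\Psi_0(\tilde y)\le\Psi_\gamma(\tilde y)\le\Psi_1(\tilde y)\le0$. Hence the linesearch test holds whenever $\lambda C_1\|A\|^2\le2(1-\beta)$, which gives $\lambda_{\min}$.

The penalty is concave with 1-Lipschitz gradient $\omega$, so

$$Q_k(z)-f(z)\ge\tfrac12\|\omega(z)-\omega^{(k)}\|^2.\tag{6}$$

With $\Psi_1$ referring to the first inner step, it follows that

$$\Delta_k\ge\beta\lambda_{\min}|\Psi_1(\tilde y^{(k,0)})|+\tfrac12\|\omega(\tilde x^{(k,I_k)})-\omega^{(k)}\|^2 .$$

This proves the second inequality in (5) for both possible values of $x^{(k+1)}$.

For the first, let $z$ attain the maximum defining $\sigma(x^{(k)})$, and put $s=\min\{1,\alpha_{\min}/\mu\}$. Since $\nabla Q_k(x^{(k)})=\nabla f(x^{(k)})$, we have $\Psi_1(x^{(k)}+s(z-x^{(k)}))\le-s\,\sigma(x^{(k)})^2/2$. Thus $|\Psi_1(\tilde y^{(k,0)})|\ge s\,\sigma(x^{(k)})^2/(2+\tau)$. ∎

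**Remark 1.** By (6), definition 1 also covers any reweighting scheme whose inner solver decreases $Q_k$ at least as much as one projected gradient step with steplength $1/\|A\|^2$. This includes exact reweighting. Summing (5) shows that every $\Lambda$-descent sequence has an $\varepsilon$-stationary iterate with index

$$k\le\Lambda\,\big(f(x^{(0)})-\min f\big)\,\varepsilon^{-2}.\tag{7}$$

### 2.3. Prescribing the interactions

The next lemma is proved in the appendix. It lets us choose small coefficients in (2) freely on the molecules.

**Lemma 2.** *Fix $K$, a PSF $h_0$ and numbers $\zeta,R_0>0$. There is $c_0>0$ with the following property. Let $G\in\mathbb R^{n\times n}$ be symmetric and nonnegative with zero diagonal, and let $\ell\in\mathbb R^n$. Suppose that all their entries are at most $10\delta$ in absolute value, where $n^4\delta\le c_0$. Then there exist*

* *a finitely supported PSF $h$ with $\|h-h_0\|_1\le\zeta$ and $h(0)\ge c_0$,*
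* *a grid of side $O(n^5)$, and*
* *a noiseless frame of $n$ molecules at mutual distances at least $R_0$,*

*such that the coefficients of (2) on $\mathcal M$ are $G$ and $\ell$, while $\ell_j\ge c_0$ for $j\notin\mathcal M$.*

## 3. The hard instance and its analysis

We build a train of $m$ gears, each turning twice as fast as the next, whose motion releases energy very slowly. The term $\frac12(x_j-1)_+^2$ in (2) lets bright pixels overshoot. An interaction of size $d$ with a bright pixel therefore creates an error of order $d^2$, so the fast gears must be held very weakly. A method could in principle store energy released by the slow gears and use it to derail the fast ones. The main point of the analysis is that (5) prevents this.

### 3.1. A long path in the cube

Set

$$L=m^2,\qquad\theta=m^{-4},\qquad\delta=m^{-13},\qquad d_i=2^{i-m}\delta .$$

The molecules are pairs $(i,r)$, with *level* $i\in\{1,\dots,m\}$ and *position* $r\in\mathbb Z/8L\mathbb Z$. Those of level $i$ form *ring* $i$. In ring $m$ we keep only the positions $0,\dots,4L$. There are $n\le8m^3$ molecules.

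Let $w_0$ be the empty word and let

$$w_i=i^L\,w_{i-1}\,i^{2L}\,w_{i-1}\,i^L,$$

where $i^L$ denotes $L$ copies of the letter $i$. We read $w_m$ from left to right and let $r_i$ count the letters $i$ read so far. Initially the molecules $(i,0)$ are on and all others are off. On reading a letter $i$ we perform a *hop*: we switch $(i,r_i+1)$ on and then switch $(i,r_i)$ off.

This defines a path $z^0,\dots,z^T$ in $\{0,1\}^{\mathcal M}$ with $T=8L(2^m-1)$. For even $t$, each ring has exactly one molecule on. For odd $t$, one ring has two.

We call the odd multiples of $L$ *driving positions*. By construction, for $i\ge2$ and integers $s$,

$$\begin{cases}r_{i-1}=4Ls&\text{if }|r_i-2Ls|<L,\\ 4Ls\le r_{i-1}\le4L(s+1)&\text{if }r_i=(2s+1)L.\end{cases}\tag{8}$$

Two molecules *meet* if both are on at some $z^t$, and *conflict* otherwise. The following facts are immediate from the construction and (8).

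* **(F1)** Molecules of the same ring meet only if their positions are adjacent.
* **(F2)** A molecule of ring $i\ge2$ at a nondriving position meets exactly one molecule of ring $i-1$, located at $0$ or $4L$. A molecule at a driving position meets exactly one of the two half rings with these endpoints. Its two neighbours meet different endpoints.
* **(F3)** In lower rings, $(i,0)$ and $(i,4L)$ meet only molecules at position $0$.

Let $j_t$ be the molecule switched between $z^{t-1}$ and $z^t$. For $1\le t<T$, we call $j_t$ and $j_{t+1}$ *active* at $t$, and let $l_t$ be the larger of their levels. Let $U_t$ be the set of inactive molecules that are on at $z^t$, and let $Z_t$ consist of all other inactive pixels.

Consecutive letters of $w_m$ differ by at most one, and each maximal block of equal letters has length at least $L$. Therefore

$$|l_t-l_{t'}|\le1\quad\text{if }|t-t'|\le L.\tag{9}$$

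**Lemma 3.** *Every molecule in $Z_t$ conflicts with a molecule that is on at $z^t$ and has level at least $l_t-1$. If $t$ is even, the two active molecules conflict.*

**Proof.** Write $l=l_t$, and say that a molecule that is on *blocks* those in conflict with it. Statements about ring $l-1$ are void if $l=1$.

Ring $l-1$ is at position $0$ or $4L$, and the lower rings are at position $0$. By (F3), all off molecules of those lower rings are blocked.

A ring $i>l$ is at a driving position. By (F1), only the two neighbouring molecules need consideration. They are blocked by (F2), because ring $i-1$ has a molecule on at a position other than $0$ and $4L$.

For rings $l$ and $l-1$ there are three cases.

(a) Suppose $t$ is odd. Ring $l$ has two adjacent molecules on, and no third molecule is adjacent to both. One of the two is at a nondriving position, so it blocks all off molecules of ring $l-1$.

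(b) Suppose $t$ is even and both active molecules have level $l$. They are the two neighbours of the molecule that is on in ring $l$. By (F1), they conflict and the rest of the ring is blocked. If $l>1$, ring $l$ is at a nondriving position, which blocks all off molecules of ring $l-1$.

(c) Suppose $t$ is even and the active levels are $l$ and $l-1$. Ring $l$ is at a driving position, and ring $l-1$ is at an endpoint of the associated half ring. Only one neighbour in ring $l$ meets this endpoint, and only one neighbour in ring $l-1$ belongs to the half ring. These are the two active molecules, and all other off molecules are blocked. The first meets no molecule of ring $l-1$ except the endpoint, so it conflicts with the second. ∎

### 3.2. The coefficients

Put $\kappa_i=(i-1)\theta d_i/2$ for $1\le i\le m+1$. Then $\kappa_{i+1}-2\kappa_i=\theta d_i$ and $L\kappa_i=O(d_i/m)$. Define

$$\ell_{(i,r)}=-d_i\quad(i<m),\qquad\ell_{(m,r)}=-d_m-\kappa_{m+1}r .$$

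For conflicting molecules we set $G_{jj'}=10\delta$. For molecules that meet we use three rules.

1. If their levels differ by at least two, then $G_{jj'}=0$.
2. If they are $(i,r)$ and $(i-1,r')$, then $G_{jj'}=\kappa_is$, where $s\in[0,4L]$ is congruent to $2r-r'+2L$ modulo $8L$. Such an $s$ exists by (8).
3. If a hop of level $i$ leads from $j$ to $j'$, then
$$G_{jj'}=-\ell_{j'}-\tfrac12\theta d_i-\sum_{j''}G_{j'j''},$$
where $j''$ ranges over the molecules of the other rings that are on during the hop.

The value in rule 3 is the same at every occurrence of the hop. Indeed, by (8), the hop determines $r_{i-1}$ modulo $8L$ and $r_{i+1}$ modulo $4L$. We also have:

$$\text{rule 2 gives }G_{jj'}=O(d_i/m);\qquad\text{rule 3 gives }G_{jj'}=(1+O(1/m))\,d_i>0.\tag{10}$$

Let $E(z)=\langle\ell,z\rangle+\sum_{j<j'}G_{jj'}z_jz_{j'}$. For even $t$,

$$E(z^t)=\text{const}+\sum_{i=2}^m\kappa_i(2r_i-r_{i-1})-\kappa_{m+1}r_m=\text{const}-\theta\sum_{i=1}^md_ir_i .$$

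So a hop of level $i$ decreases $E$ by $\theta d_i$, and rule 3 divides this decrease equally between its two switches:

$$E(z^{t-1})-E(z^t)=\tfrac12\theta d_i\quad\text{if }j_t\text{ has level }i.\tag{11}$$

Since $n^4\delta=O(1/m)$, lemma 2 realizes these coefficients for large $m$. In the rest of this section, $f$ is the resulting objective.

### 3.3. Local estimates

Fix $1\le t<T$, and abbreviate $U=U_t$, $Z=Z_t$ and $d=d_{l_t}$. We describe the active coordinates by

$$(a,b)=\begin{cases}(x_{j_t},\,x_{j_{t+1}})&t\text{ even},\\(1-x_{j_t},\,1-x_{j_{t+1}})&t\text{ odd}.\end{cases}$$

Thus $a$ and $b$ measure displacement from $z^t$ towards $z^{t-1}$ and $z^{t+1}$, respectively. The $t$th *cell* is

$$\mathcal C_t=\Big\{x\in[0,2]^\Omega:\ \|x_Z\|\le1,\quad a_++b_+\le\tfrac34,\quad x_j\ge\tfrac12\text{ for }j\in U\text{ of level}\ge l_t-1\Big\}.$$

We next correct $z^t$ for the overshoot. On vectors $\rho\in[0,1]^U$, extended by zero, consider the map $\rho\mapsto-(\ell+G(z^t+\rho))_U$. Only rules 1 and 2 contribute to it. By (10), its component of level $i$ equals $(1+O(1/m))d_i$. The map therefore has a fixed point $\rho$ with components of this size. Set

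$$\bar z^t=z^t+\rho,\qquad V_t=f(\bar z^t).$$

By (2), $\partial_jf(\bar z^t)=0$ for $j\in U$.

**Lemma 4.** *For large $m$ and $x\in\mathcal C_t$, the following statements hold.*

(i) $f(x)\ge V_t-C\theta d$.

(ii) *If $f(x)\le V_t+d/m$, then $\|x_Z\|_1$ and $\min\{a_+,b_+\}$ are $o(1)$. So is $|x_j-1|$ for every $j\in U$ of level at least $l_t-2$.*

(iii) *If $\sigma(x)\le1$, then $f(x)\le V_t+C(m\sigma(x)+\theta d)$.*

(iv) $\sigma(x)>\theta d/m^2$.

(v) *If $t<T-1$, then $|V_{t+1}-V_t|\le C\theta d$.*

**Proof.** Throughout, note that $d^2\le\delta d=o(\theta d)$.

*Removing the coordinates in $Z$.* Let $x^\circ$ be obtained from $x$ by setting $x_Z=0$. The blocking molecules of lemma 3 have value at least $1/4$, and all interactions are nonnegative. On the segment from $x^\circ$ to $x$, we thus have $\partial_jf\ge\ell_j+10\delta/4\ge\delta$ for $j\in Z\cap\mathcal M$, and $\partial_jf\ge c_0$ for $j\notin\mathcal M$. All partial derivatives are nondecreasing along this segment, so

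$$\delta\|x_Z\|_1\le f(x)-f(x^\circ)\le\sum_{j\in Z}x_j\partial_jf(x).\tag{12}$$

*Expansion at $\bar z^t$.* Put $e=x^\circ-\bar z^t$. For $j\in U$ let

$$W_j=\tfrac12(x_j-1)_+^2-\tfrac12\rho_j^2-\rho_je_j,\qquad W=\sum_{j\in U}W_j .$$

Then $W_j=e_j^2/2$ if $x_j\ge1$, and $W_j=\rho_j|e_j|-\rho_j^2/2$ otherwise. In both cases

$$W_j\ge\tfrac14\rho_je_j^2,\qquad W_j\ge\rho_j|e_j|-\tfrac12\rho_j^2.\tag{13}$$

Let $\Gamma$ be the interaction between the active molecules. It equals $10\delta$ for even $t$ and $(1+o(1))d$ for odd $t$. From (2) we get the exact identity

$$f(x^\circ)-V_t=g_1a-g_2b+q+W+S_1+S_2,\qquad q=\Gamma ab+\tfrac12a_-^2+\tfrac12b_-^2.\tag{14}$$

Here $S_1$ is the sum of $G_{jj'}e_je_{j'}$ over pairs within $U$, and $S_2$ is the same sum over $j\in U$ and active $j'$.

The active molecules meet all of $U$. They interact with at most four of its members, which we call *near*, and for these $\rho_j=O(d)$. By (10), $g_1$ and $g_2$ differ from the two decreases in (11) by $O(d^2)$. Hence

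$$\theta d/5\le g_1,g_2\le\theta d.\tag{15}$$

By (10) and (13), $|S_1|=o(1)\,W$. Rule 3 contributes to $S_2$ only for even $t$, when $|a|+|b|\le3/4$. Therefore

$$|S_2|\le\big(\tfrac34+o(1)\big)\sum_{j\text{ near}}\rho_j|e_j|\le\big(\tfrac34+o(1)\big)W+O(d^2).\tag{16}$$

Negative values of $a$ or $b$ occur only for odd $t$, when $\Gamma=O(d)$. Completing the square gives $q\ge\Gamma a_+b_+-O(d^2)$. Altogether,

$$f(x)-V_t\ge\delta\|x_Z\|_1+\tfrac15W+\Gamma a_+b_+-C\theta d .$$

This proves (i). Together with (13), it also proves (ii).

*Proof of (iii).* Write $\sigma=\sigma(x)$. By (4), the right side of (12) is at most $\sigma$. For $j\in\mathcal M$ and $j'\in Z$ we have $G_{jj'}\le C\partial_{j'}f(x)$. Consequently

$$\partial_jf(x^\circ)=\partial_jf(x)+O(\sigma)\qquad(j\notin Z).$$

Applying (4) to each of the at most $m$ coordinates in $U$ gives $\sum_{j\in U}e_j\partial_jf(x^\circ)\le Cm\sigma$. On the other hand, convexity of $t\mapsto\frac12(t-1)_+^2$ and (16) give

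$$\sum_{j\in U}e_j\partial_jf(x^\circ)\ge W+2S_1+S_2\ge\tfrac15W-O(d^2).$$

Thus $W=O(m\sigma+d^2)$. Differentiating (14), and using (13) for the near molecules, we obtain

$$\begin{aligned}\partial_af(x)&=g_1+\Gamma b-a_-+O(m\sigma+d^2),\\ \partial_bf(x)&=-g_2+\Gamma a-b_-+O(m\sigma+d^2).\end{aligned}\tag{17}$$

Setting $a=b=0$ is feasible, so (4) gives $a\,\partial_af(x)+b\,\partial_bf(x)\le2\sigma$. By (17), the left side equals $2q+O(m\sigma+\theta d)$. Substituting the resulting bounds for $q$ and $W$ into (14), and using (12), proves (iii).

*Proof of (iv).* Suppose that $\sigma\le\theta d/m^2$. Then the error terms in (17) are $o(\theta d)$.

If $t$ is even, then $a,b\ge0$ and $\partial_af(x)\ge\theta d/6>\sigma$. By (4) this forces $a\le\sigma$. It follows that $\partial_bf(x)\le-\theta d/6$. This contradicts (4), because $b$ can be increased.

If $t$ is odd, both active coordinates can move by $1/4$ in either direction. Both derivatives in (17) are then at most $\sigma$ in absolute value. The second equation gives $\Gamma a=g_2+b_-+o(\theta d)>b_-$, so $a>0$. The first now gives $b_-\ge\theta d/(6\Gamma)$. Since $a\le1$, we conclude that $\Gamma^2\ge\theta d/6$. This contradicts $\Gamma^2=O(d^2)$.

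*Proof of (v).* Move from $\bar z^t$ to $b=1/2$, keeping the other coordinates fixed. By (14), the resulting point has value $V_t+O(\theta d)$. It lies in $\mathcal C_{t+1}$, so (i) gives $V_{t+1}\le V_t+C\theta d$. Moving from $\bar z^{t+1}$ to $a=1/2$ gives the reverse inequality. ∎

### 3.4. Complexity analysis

Let $t_0=T/2$ and $x^{(0)}=\bar z^{t_0}$. Then $f(x^{(0)})=\frac12\|y\|^2+O(\delta)$. By (3),

$$f(x^{(0)})-\min f=O(n\delta)=o(1),\tag{18}$$

and the initial sublevel set lies in $[0,2]^\Omega$. Along any $\Lambda$-descent sequence from $x^{(0)}$, both $\sigma(x^{(k)})$ and $\|\omega^{(k+1)}-\omega^{(k)}\|$ are therefore $o(1)$.

**Lemma 5.** *Fix $\Lambda$ and let $m$ be large. For every $\Lambda$-descent sequence from $x^{(0)}$ there are a finite $k^*$ and indices $t_1,\dots,t_{k^*}$ such that $x^{(k)}\in\mathcal C_{t_k}$ for $k\le k^*$, and*

$$\sum_{k<k^*}\|\omega^{(k+1)}-\omega^{(k)}\|\ge2^m .$$

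**Proof.** We define $t_k$ until it reaches $1$ or $T-1$, maintaining

$$x^{(k)}\in\mathcal C_{t_k},\qquad a,b\le\tfrac12,\qquad B_k:=f(x^{(k)})-V_{t_k}\le d_{l_{t_k}}/m.\tag{19}$$

These conditions hold initially, with $B_0=0$.

*Choice of the next cell.* Assume (19) up to $k$. By lemma 4(ii) and the small change in the weights, $x^{(k+1)}\in\mathcal C_{t_k}$. Since $f$ does not increase, lemma 4(ii) applies to $x^{(k+1)}$ in this cell too.

Set $t_{k+1}=t_k+1$ if now $b>1/2$, set $t_{k+1}=t_k-1$ if $a>1/2$, and otherwise set $t_{k+1}=t_k$. In the first case, lemma 4(ii) and (9) show that $x^{(k+1)}$ lies in the new cell, with new coordinates satisfying $a<1/2$ and $b_+=o(1)$. The second case is symmetric. This proves the first two conditions in (19).

Suppose the index enters a value $t$ from $t-1$ and next leaves it for $t+1$. In between, $b_+$ grows from $o(1)$ to more than $1/2$, so the weights travel at least $1/4$. The same holds in the other direction. Such stays occupy disjoint sets of steps, and hence

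$$\sum_{k'\le s<k''}\|\omega^{(s+1)}-\omega^{(s)}\|\ge\tfrac14\big(|t_{k''}-t_{k'}|-1\big).\tag{20}$$

*The excess energy $B_k$ cannot accumulate.* Write $t=t_{k+1}$ and $d=d_{l_t}$, and suppose that $B_{k+1}>d/m$. By (9) and lemma 4(v),

$$|V_{t'}-V_t|=O(L\theta d)=O(d/m^2)\quad\text{if }|t'-t|\le L.\tag{21}$$

Since $f$ is nonincreasing along the sequence, $B_s\ge d/(2m)$ for every $s\le k$ with $|t_s-t|\le L$. As $B_0=0$, we have $|t_0-t|>L$. Hence there is a last $k'\le k$ with $|t_{k'}-t|=L$.

For $k'\le s\le k$, lemma 4(iii) gives $\sigma(x^{(s)})\ge cd/m^2$. Taking the geometric mean of the inequalities in (5), and using (20), we find

$$f(x^{(k')})-f(x^{(k+1)})\ge\frac1\Lambda\sum_{s=k'}^k\sigma(x^{(s)})\,\|\omega^{(s+1)}-\omega^{(s)}\|\ge\frac{cd\,(L-1)}{4\Lambda m^2}\ge\frac{cd}{8\Lambda}.$$

But (19) at $k'$, (21) and $B_{k+1}>0$ bound the left side by $O(d/m)$. This is a contradiction for large $m$, so (19) persists.

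*Termination.* By lemma 4(iv), $\sigma$ is bounded away from zero on the union of the cells. By (5), $\sigma(x^{(k)})\to0$. The index must therefore reach $1$ or $T-1$ at a finite time $k^*$. The claim follows from (20), since $(T/2-2)/4\ge2^m$. ∎

**Theorem 1.** *Fix $K\ge1$, a PSF $h_0$ and numbers $\zeta,R_0>0$. For every large $m$ there exist a PSF $h$ with $\|h-h_0\|_1\le\zeta$, a grid with $m^{O(1)}$ pixels, a noiseless frame of at most $8m^3$ molecules at mutual distances at least $R_0$, and a point $x^{(0)}$ with $f(x^{(0)})-\min f\le1$, with the following property.*

*For each $\Lambda$ and all sufficiently large $m$, every $\Lambda$-descent sequence from $x^{(0)}$ remains in $[0,2]^\Omega$, has length at least $2^m$, and satisfies*

$$\sigma(x^{(k)})>2^{-m}m^{-19}\qquad\text{for all }k\le4^m .$$

*In particular, for fixed $\beta,\varrho,\gamma,\tau$ and fixed bounds in assumption 1, this holds for every run of IR-VMILA once $m$ is large.*

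**Proof.** Use the instance above. The length bound follows from lemma 5, since $\omega$ is 1-Lipschitz. By lemma 5, the Cauchy–Schwarz inequality, (5) and (18),

$$4^m\le k^*\sum_{k<k^*}\|\omega^{(k+1)}-\omega^{(k)}\|^2\le k^*\Lambda\big(f(x^{(0)})-\min f\big)\le k^* .$$

For $k\le k^*$, lemma 4(iv) gives $\sigma(x^{(k)})>\theta d_1/m^2=2^{1-m}m^{-19}$. Finally, the constant $\Lambda$ of lemma 1 is independent of $m$, because $h(0)\ge c_0$. ∎

**Remark 2.** Given a small $\varepsilon$, take the largest $m$ with $2^{-m}m^{-19}\ge\varepsilon$. Theorem 1 then forces

$$c\,\varepsilon^{-2}\big/\log^{38}(1/\varepsilon)$$

reweightings, which matches (7) up to the logarithmic factor. We have not optimized this factor. In particular, for any $\xi>0$, no bound of the form $\mathrm{poly}(|\Omega|)\,\varepsilon^{-2+\xi}$ holds uniformly on an $\ell_1$ neighbourhood of any PSF.

The experiments in [1] stop when the relative decrease of $f$ falls below a tolerance $\epsilon$. Here $f(x^{(0)})=O(m^3)$, so (5) shows that this test can require $\epsilon^{-1}/\mathrm{polylog}(1/\epsilon)$ outer iterations.

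## 4. Super-resolution with a Gaussian point spread function

We now fix $K$ and $h(q)\propto\exp(-\|q\|^2/(2\varsigma^2))$, with any $\varsigma>0$. The interactions can then be controlled only through the positions of the molecules. We add the following requirement on the algorithm.

**Assumption 2.** *The proximal steps are exact ($\tau=0$), the matrices $D_{k,i}$ are diagonal, and $\alpha_{k,i}/(D_{k,i})_{jj}\le\bar\alpha$ for all $j\in\mathcal M$, with a fixed $\bar\alpha<2$.*

In the original units, the last condition reads $\alpha_{k,i}\|A_j\|^2/(D_{k,i})_{jj}\le\bar\alpha$.

### 4.1. The frame

Identify the plane with $\mathbb C$ and put $s=(1-0.65^2)^{1/2}$. Consider the heptagon with vertices

$$\begin{gathered}X=0,\qquad P=0.8+0.6\mathrm i,\qquad P'=1.8+0.6\mathrm i,\qquad Y=2.6,\\ N=0.65-s\mathrm i,\qquad N'=1.3-2s\mathrm i,\qquad N''=1.95-s\mathrm i,\end{gathered}$$

and directed edges

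$$X\to P\to P'\to Y,\qquad X\to N\to N'\to N''\to Y .$$

*Stage* $i$, for $1\le i\le m$, is its translate by $2.6(i-1)$, so that $Y_i=X_{i+1}$. Add a vertex $P_0=-1$ and an edge from it to $P_0':=X_1$. There are $6m+2$ vertices. Every edge has length one and increases the real part by at least $0.65$. Nonadjacent vertices are at distance at least $1.3$.

For each vertex $z$, place a molecule at a point $p(z)\in K\mathbb Z^2$ nearest to $m^3z+mz^2$. Choose a grid of side $O(m^4)$ with a margin of $m^3$ pixels around the molecules. We have

$$\|p(z)-p(z')\|=m^3|z-z'|\,\big|1+(z+z')/m^2\big|+O(1).\tag{22}$$

For any two pixels,

$$\log G_{pp'}=-\frac{\|p-p'\|^2}{4\varsigma^2}+O(1+\|p-p'\|).\tag{23}$$

To see this, expand the inner product as a sum of $h(q-p)h(q'-p')$ over $q,q'$ in a common block, and use

$$2\|q-p\|^2+2\|q'-p'\|^2=\|p-p'-(q-q')\|^2+\|q+q'-p-p'\|^2 .$$

Since $q-q'$ is bounded, summing over $q$ gives the upper bound. A term with $q=q'$ near the midpoint of $p$ and $p'$ gives the lower bound.

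Let $w=\exp(-m^6/(4\varsigma^2))$. By (22), the squared lengths of consecutive directed edges increase by at least $cm^4$. Hence (22) and (23) give three properties.

* Adjacent molecules have interaction $w^{1+o(1)}$.
* Nonadjacent molecules have interaction at most $w^{1.6}$.
* At each vertex, every outgoing interaction is $o(1)$ times every incoming one.

Define the *field* $\pi_j=\ell_j+\sum_{j'\text{ adjacent to }j}G_{jj'}x_{j'}$, and put $g_i=m^iw^{1.2}=w^{1.2+o(1)}$. In stage $i$, choose $\ell_P$ and $\ell_N$ so that

$$\pi_P=G_{XP}\,x_X+G_{PP'}(x_{P'}-1)-g_i,\qquad\pi_N=G_{XN}(x_X-1)+G_{NN'}\,x_{N'}+g_i.\tag{24}$$

For $P_0$, use the first formula with $i=0$ and without the term in $x_X$. For $j\in\{P',N',N''\}$, including $P_0'$, let $\ell_j$ be minus half of the incoming interaction. Finally, set

$$\ell_Y=-G_{P'Y}-G_{N''Y}+\tfrac12\min\{G_{P'Y},G_{N''Y}\}.$$

These values of $\ell_j$ are produced by the noiseless frame with intensities $(I+G_{\mathcal M\mathcal M})^{-1}(1-\ell_{\mathcal M})$. All of these intensities equal $1+o(1)$.

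We also have $\ell_p>0$ for $p\notin\mathcal M$. Indeed, by (23), the molecules farther than $m^3/3$ from $p$ contribute $o(1)$ to $\langle A_p,y\rangle$. At most one molecule remains, and its contribution is bounded away from one by (27) in the appendix.

The initial point $x^{(0)}$ equals one at $X_1$ and zero elsewhere.

### 4.2. Motion of the molecules

Put $\nu=w^{0.4}$.

**Lemma 6.** *Suppose that assumptions 1 and 2 hold and $m$ is large. All inner and outer iterates are supported in $\mathcal M$. Each coordinate of $x^{(k)}$ is at most $1+\nu$ and changes by at most $\nu$ per outer iteration. For $w^{1.3}\le g\le\nu$, an outer iteration obeys these rules:*

(i) *If $x_j\ge\nu$ and $\pi_j\ge g$, then $x_j$ decreases by at least $cg$.*

(ii) *If $x_j\ge\nu$ and $\pi_j\ge-g$, then $x_j$ increases by at most $3g$.*

*Both rules remain valid with $(x_j,\pi_j)$ replaced by $(1-x_j,-\pi_j)$.*

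**Proof.** If $j\notin\mathcal M$ and $x_j^{(k)}=0$, then $\partial_jQ_k\ge\ell_j>0$ on the orthant. An exact diagonal step leaves this coordinate at zero.

By (3), $\|(x^{(k)}-1)_+\|\le w^{1/2-o(1)}$. The same bound then holds for $\|\nabla_{\mathcal M}f(x^{(k)})\|$. On $\mathcal M$, the Hessian of $Q_k$ is $I+G_{\mathcal M\mathcal M}\succeq I/2$. Since $Q_k$ does not increase in the inner loop, every inner iterate is within $w^{1/2-o(1)}$ of $x^{(k)}$. So is $\tilde y^{(k,0)}$. This proves the two bounds involving $\nu$.

At an inner iterate $\tilde x$ we therefore have

$$\partial_jQ_k(\tilde x)=\partial_jf(x^{(k)})+\tilde x_j-x_j^{(k)}+O(w^{1.4}),\qquad j\in\mathcal M .$$

Without the error term, the projected step in coordinate $j$ has the fixed point $(x_j^{(k)}-\partial_jf(x^{(k)}))_+$. It contracts by the factor $|1-\alpha_{k,i}/(D_{k,i})_{jj}|\le1-c$. The relaxed step is also a uniform contraction, because $\lambda\ge\lambda_{\min}$.

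The errors thus sum geometrically, whatever $I_k$ is. For either candidate for $x^{(k+1)}$, there is $t\in[c,2]$ such that

$$x_j^{(k+1)}=x_j^{(k)}-t\min\big\{x_j^{(k)},\ \pi_j+(x_j^{(k)}-1)_+\big\}+O(w^{1.4}).$$

The rules and their reflected versions follow from this formula. ∎

Call a molecule *low* if $x_j\le2\nu$ and *high* if $x_j\ge1-2\nu$. By lemma 6, while $\pi_j\ge g$ the molecule becomes low within $C/g$ iterations, and once low it remains low. The reflected statement holds too.

Put $T_*=2\lceil w^{-1.1}\rceil$. Our choice of $\ell$ gives the following behaviour. Each response takes at most $T_*/2$ iterations and persists while its hypothesis holds.

* Each of $P',N',N''$ becomes high if its predecessor is at most $1/4$, and low if its predecessor is at least $3/4$.
* The output $Y$ becomes low if both $P'$ and $N''$ are high. It becomes high if either of them is low.

### 4.3. Exponentially many switches

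A *plateau* of $X_i$ is a finite interval of at least $\sqrt m/g_i$ iterations on which $X_i$ is always low or always high.

**Lemma 7.** *Under the hypotheses of lemma 6, $X_1$ has a high plateau followed by a low one. If $i\le m$ and $X_i$ has $r$ successive plateaus of alternating type, then $X_{i+1}$ has $2r-1$.*

**Proof.** The pairs $(P,P')$ and $(N,N')$ of stage $i$ act as timers. Call the first *armed* if $x_P\le1/8$ and $P'$ is high. Call the second armed if $x_N\ge7/8$ and $N'$ is low. We establish three properties of the first timer. The second has the reflected properties, with the same proofs. We use that $\nu G_{jj'}=o(g_i)$ for every edge.

(T1) *Once the timer is armed, $P'$ stays high for at least $1/(50g_i)$ iterations.* As long as $x_P\le1/4$, the molecule $P'$ stays high, and (24) gives $\pi_P\ge-2g_i$. So $x_P$ increases by at most $6g_i$ per iteration whenever $x_P\ge\nu$.

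(T2) *If $X$ stays low, then $P'$ is low after $C/g_i$ iterations and remains so.* In this case $\pi_P\le-g_i/2$, so $P$ becomes high.

(T3) *If $x_X\ge1/2$ at all but at most $w^{-0.95}$ iterations of a window of length $T_*$, then the timer is armed at the end of the window.* We always have $\pi_P\ge-2G_{PP'}$, so the exceptional iterations with $x_P\ge\nu$ raise $x_P$ by $o(1)$ in total. At the other iterations $\pi_P\ge G_{XP}/3$. Thus $x_P$ falls below $\nu$ in the first half of the window and then stays $o(1)$. In the second half, $P'$ becomes high.

The timer $(P_0,X_1)$ is initially armed, and behaves as if its input were always low. The first claim follows from (T1) and (T2).

Now consider a plateau of $X_i$. By (T2) or its reflection, one of $P',N''$ is low after $C/g_i$ iterations. The last third of the plateau is therefore a high plateau of $X_{i+1}$.

It remains to find a low plateau of $X_{i+1}$ between two consecutive such thirds. Let a low plateau $J$ of $X_i$ be followed by a high plateau $J'$; the opposite case is symmetric. At the end of $J$, the molecule $N$ is high and $N'$ is low.

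Divide the subsequent time into windows of length $T_*$, and consider the first window satisfying the hypothesis of (T3). It ends at a time $k_1$ at most $2T_*$ after the start of $J'$. The first timer is armed at $k_1$.

We claim that the second timer remains armed until $k_1$. While it is armed and $1-x_N\ge\nu$, the quantity $1-x_N$ grows by at most $6g_i$ per iteration. Over one window this amounts to $6g_iT_*=w^{0.1+o(1)}$. Each earlier window, however, contains more than $w^{-0.95}$ iterations with $x_X<1/2$. Unless $1-x_N$ falls below $\nu$, these iterations decrease it by a total of at least $w^{0.05+o(1)}$, which is larger.

By induction, $1-x_N\le2\nu+6g_iT_*$ at the end of each earlier window. Hence $1-x_N=o(1)$ up to $k_1$, which proves the claim.

Both timers are thus armed at $k_1$. By (T1), $X_{i+1}$ is low from $k_1+T_*$ until $k_1+1/(50g_i)$. Since $g_{i+1}=mg_i$, this interval is a plateau of $X_{i+1}$. It lies after $J$ and before the last third of $J'$. ∎

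**Theorem 2.** *Fix $K\ge1$ and a Gaussian PSF. For every large $m$ there exist a grid of side $O(m^4)$, a noiseless frame of $6m+2$ molecules at mutual distances at least $m^3/2$, and an initial point with one nonzero pixel, with the following property.*

*For fixed linesearch parameters, fixed bounds in assumptions 1 and 2, and all sufficiently large $m$, in every run of IR-VMILA one pixel passes at least $2^m$ times between values below $1/4$ and values above $3/4$. In particular,*

$$\sum_{k=0}^\infty\|x^{(k+1)}-x^{(k)}\|\ge2^{m-1}.$$

**Proof.** Use the instance of section 4.1. By lemma 7 and induction, $X_{m+1}$ has $2^m+1$ plateaus of alternating type. ∎

**Remark 3.** In the original units, take $D_{k,i}=I$ and $\tau=0$. Assumption 2 then holds for the constant steplengths $1$ and $1/\|A\|^2$ considered in [1, section 4.3].

It also holds for both Barzilai–Borwein values computed from the least squares term. Differences $v$ of iterates are supported in $\mathcal M$, so these values are at most

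$$\|v\|^2/\|Av\|^2=(1+o(1))/\|A_j\|^2,\qquad j\in\mathcal M .$$

Theorem 2 therefore covers any alternation of the two rules, provided that $\alpha_{\min}$ and any initial or default steplength are at most one.

## 5. Conclusions

For CEL0 super-resolution, the worst-case number of reweightings of IR-VMILA is $\varepsilon^{-2}$ up to logarithms, even on noiseless instances of polylogarithmic size whose PSF is arbitrarily close to a given one. No admissible choice of steplengths, scalings or inner loop lengths improves the exponent. Under assumption 2, the finite length established in [1] can be exponential in the number of molecules for the exact Gaussian operator.

These are lower bounds for descent methods from suitable initial points, and they do not apply to arbitrary algorithms. We do not know whether the exponent 2 is attained with an exactly Gaussian PSF, or from the initialization $A^Ty$ used in [1]. It would also be interesting to determine how much noise in the frame is needed to exclude the behaviour found here.

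## Appendix

We first record a fact about columns on the infinite grid. If $h$ is finitely supported or Gaussian, and is positive on $\{-1,0,1\}^2$, then

$$\chi:=\sup_{p\ne0}\frac{\langle A_p,A_0\rangle}{\|A_p\|\,\|A_0\|}<1.\tag{27}$$

All unnormalized columns have sum one, so parallel columns are equal. The mass of $A_p$ on the blocks with $c_1\ge0$ is $\sum_{q_1\ge-p_1}h(q)$. This differs from the corresponding mass of $A_0$ when $p_1\ne0$, and the same argument applies to $p_2$. Each ratio in (27) is therefore less than one. The ratios tend to zero as $\|p\|\to\infty$, which proves (27). By translation, $0$ may be replaced by any point of $K\mathbb Z^2$.

**Proof of lemma 2.** Choose a finitely supported PSF $h_1$, positive on $\{-1,0,1\}^2$, with $\|h_1-h_0\|_1\le\zeta/2$. Let $\varphi_p$ be its normalized columns on the infinite grid, and let $\chi<1$ be its constant in (27). Take a multiple $R\ge R_0$ of $K$ so large that $\varphi_p$ and $\varphi_{p'}$ have disjoint supports whenever $\|p-p'\|\ge R/2$. Write $u=(R,0)$.

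Put $s_j=2nj^2+j$ and place molecule $j$ at $p_j=s_ju$. The differences $s_{j'}-s_j$, for $j<j'$, are distinct, because each determines both $j'-j$ and $j'^2-j^2$.

Number the pairs $j<j'$ by $r=1,2,\dots$, and define a sequence $v$ on $\mathbb Z$ by

$$v_0=\Big(1-2\sum_{j<j'}G_{jj'}\Big)^{1/2},\qquad v_{3rs_n}=v_{3rs_n+s_{j'}-s_j}=G_{jj'}^{1/2},$$

with all other entries zero. Indices belonging to different pairs are more than $s_n$ apart, and all of them are more than $s_n$ from zero. Hence

$$\sum_av_a^2=1,\qquad\sum_av_av_{a+s_{j'}-s_j}=G_{jj'},\qquad\sum_{a\ne0}v_a=O(n^2\sqrt\delta).$$

Let $h$ be $\sum_av_ah_1(\cdot-au)$, normalized to have sum one. If $n^4\delta$ is small, then $\|h-h_0\|_1\le\zeta$ and $h(0)\ge h_1(0)/2$. Its normalized columns are $\sum_av_a\varphi_{p+au}$, so the molecules have exactly the interactions $G_{jj'}$.

Choose a grid of side $O(n^5)$ so large that no column overlapping the column of a molecule is truncated. Give the molecules the intensities $(I+G)^{-1}(1-\ell)$, which are all $1+O(n\delta)$ and hence positive. Then $1-\langle A_{p_j},y\rangle=\ell_j$.

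Finally, let $p\notin\mathcal M$. If $A_p$ is truncated, it is orthogonal to $y$. Otherwise $\|A_p-\varphi_p\|=O(n\sqrt\delta)$, and

$$\langle A_p,y\rangle=\sum_j\langle\varphi_p,\varphi_{p_j}\rangle+O(n^2\sqrt\delta)\le\chi+O(n^2\sqrt\delta),$$

because at most one term of the sum is nonzero. Thus $\ell_p\ge(1-\chi)/2$ when $n^4\delta$ is small enough. Choosing $c_0$ sufficiently small completes the proof. ∎
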